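\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bY}{\mathbf Y}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}
\title{\large\bf Efficient Estimation of Treatment Effects for Matched Pairs Probit Models with Small or Large Group Effects of Unknown Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary responses from matched pairs are often described by a probit model in which both subjects share an unobserved group effect. Wang, Gao and Tang showed that a conditional likelihood estimator is asymptotically normal when this effect has a smooth density whose scale $\sigma_\tau$ is proportional to $\sqrt n$. This article proposes an estimator that needs neither restriction. Given one continuous covariate, it is asymptotically normal for every fixed distribution of the effects and throughout the range $1\le\sigma_\tau=o(n)$. Its rate is the square root of the number of discordant pairs. For smooth densities, bounded covariates and $\sigma_\tau$ proportional to $n^\alpha$, we find the efficiency bound for every $0\le\alpha<1$ and attain it without knowing $\alpha$. At $\alpha=1/2$ the bound is strictly below the variance of the conditional estimator. Without covariates, a nonzero treatment effect can be regularly estimated if and only if $\alpha>1/5$.
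\end{abstract}

\section{Introduction}
Twin studies and other matched designs compare two treatments on subjects who have much of their background in common. Let subject $A$ of a pair receive treatment $D\in\{0,1\}$ and subject $B$ receive $1-D$. A standard model for their binary responses is
\begin{equation}\label{model}
Y^A=I(\beta'x^A+\lambda D+\tau+\epsilon^A>0),\qquad Y^B=I(\beta'x^B+\lambda(1-D)+\tau+\epsilon^B>0),
\end{equation}
where $x^A,x^B\in\mathbb R^k$ are covariates, $\tau$ is the group effect, and the errors are independent standard normal variables. The aim is to estimate $\theta=(\beta',\lambda)'$ from $n$ pairs.

When $\tau$ is normal, maximum likelihood is available (Heckman, 1978; Butler and Moffitt, 1982). When its distribution is unknown, Butler and Louis (1997) gave conditions for identifiability and for consistency of maximum likelihood. Single index methods (Klein and Spady, 1993) estimate the direction of $\theta$ at rate $\sqrt n$. They leave its length, and hence $\lambda$, undetermined.

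When $\tau$ may depend freely on the covariates, conditioning removes it if the errors are logistic (Chamberlain, 1980). Tennenbaum and Kapelner (2026) recently supplemented this method with information from the concordant pairs. For other errors, Chamberlain (2010) showed that a two-period model carries zero information. Bonhomme (2012) and Dhaene and Weidner (2023) developed exact and approximate moment conditions for fixed effects models.

The work closest to ours treats $\tau$ as random and large, with density
\begin{equation}\label{scale}
\frac1{\sigma_\tau}h\Big(\frac{t-\mu_\tau}{\sigma_\tau}\Big),
\end{equation}
where $h$ and $\mu_\tau$ are fixed and unknown. Gao, Bergsma and Yao (2017) observed that the conditional law of a discordant pair becomes free of $h$ as $\sigma_\tau\to\infty$. Wang, Gao and Tang (2019) used this to define a conditional likelihood estimator $\hat\theta_C$ for (\ref{model}). Let $k_n^2$ be the number of discordant pairs. Their main result (Theorem 3 of the arXiv version) states that $k_n(\hat\theta_C-\theta)$ tends to $N(0,c\Sigma^{-1})$, with $c$ and $\Sigma$ as in (\ref{Sigma}) below. It assumes that $h$ is continuously differentiable, that the design satisfies rank, overlap and symmetry conditions, and that $\sigma_\tau$ is proportional to $\sqrt n$. In particular it does not cover sampling from a fixed population.

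We improve this theorem in three ways.
\begin{itemize}
\item Given one continuous covariate, we obtain a normal limit at rate $k_n$ for every fixed distribution of $\tau$, and for (\ref{scale}) with any $1\le\sigma_\tau=o(n)$ and no smoothness of $h$.
\item For smooth $h$ and $\sigma_\tau\asymp n^\alpha$, $0<\alpha<1$, we give a necessary and sufficient condition on a bounded design for a regular estimator to exist.
\item In both settings our estimator is efficient. With a continuous covariate, its limit covariance at $\alpha=1/2$ is strictly smaller than $c\Sigma^{-1}$.
\end{itemize}
To our knowledge these results are new, including the $\sqrt n$ limit law for the whole of $\theta$ under a fixed unknown distribution. They rest on a differential equation which the response probabilities satisfy for every distribution of $\tau$.

The construction borrows several known ideas. One-step correction with sample splitting follows Schick (1986). Projecting away the mixing distribution is the idea of Bonhomme (2012), and regularized projections of a similar kind appear in Hirshberg and Wager (2021) and Bonhomme and Weidner (2022).

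Section 2 defines the estimator and gives its limit laws. Section 3 treats efficiency and the comparison with $\hat\theta_C$. Section 4 concludes, and the Appendix contains the proofs.

\section{Probit Model and Estimator}
Put $z^A=((x^A)',D)'$, $z^B=((x^B)',1-D)'$, $Z=(z^A,z^B)$ and $\Delta=z^A-z^B$. We observe $n$ independent copies of $(Z,Y^A,Y^B)$. The variables $Z,\tau,\epsilon^A,\epsilon^B$ are independent, as in the proofs of Wang {\it et al.} (2019). The law $F=F_n$ of $\tau$ may change with $n$. The law of $Z$ is fixed and has bounded support; unbounded covariates are treated at the end of Section 3. The true value $\theta_0$ is an interior point of a known compact convex set $\Theta$. Let
$$\rho=\Pr(Y^A\ne Y^B),\qquad N=n\rho=E k_n^2 .$$

Let $\bY=(Y_{10},Y_{01},Y_{11},Y_{00})$ be the indicators of the four values of $(Y^A,Y^B)$, and let $\bP=(P_y)=E(\bY\mid Z)$. Define
$$\Psi(a,b,t)=\Phi(a+t)\Phi(-b-t),\qquad g_F(a,b)=\int\Psi(a,b,t)\,dF(t),\qquad q_F=\int\Phi\,dF .$$
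For any function $g$ of two variables, put
$$[g](a,b)=\big(g(a,b),\ g(b,a),\ g(a,0)-g(0,a)-g(a,b),\ g(0,a)-g(a,0)-g(b,a)\big).$$
These four entries sum to zero, as do those of $\iota=(0,0,1,-1)$. Since $\Psi(a,0,t)-\Psi(0,a,t)=\Phi(a+t)-\Phi(t)$, we have
$$\bP=(0,0,q_F,1-q_F)+[g_F](\theta_0'z^A,\theta_0'z^B).$$
We always write $\delta=a-b$ and $m=(a+b)/2$. Inside expectations, $(a,b)=(\theta_0'z^A,\theta_0'z^B)$.

The conditional method replaces $F$ by Lebesgue measure. This gives
$$e_0(a,b)=\int\Psi\,dt=\delta\Phi\Big(\frac\delta{\sqrt2}\Big)+\frac{e^{-\delta^2/4}}{\sqrt\pi},\qquad K(\delta)=e_0(a,b)+e_0(b,a),\qquad p(\delta)=\frac{e_0(a,b)}{K(\delta)}.$$
The estimator $\hat\theta_C$ maximizes $\prod_i p(\theta'\Delta_i)^{Y_{i,10}}\{1-p(\theta'\Delta_i)\}^{Y_{i,01}}$. With a dot denoting $d/d\delta$, its limit covariance is built from
\begin{equation}\label{Sigma}
\Sigma=E\Big\{\frac{K\dot p^2}{p(1-p)}\Delta\Delta'\Big\},\qquad c=EK .
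\end{equation}

We regard $e_0$ as the first term of an exact expansion. Let $H_j$ be the Hermite polynomials, orthonormal for the standard normal density $\phi$. For $u=(u_0,u_1,\dots)\in\ell^2$, put
$$e_j(a,b)=(j+1)\int\Psi(a,b,t)H_j(t)\,dt,\qquad g_u=\sum_{j\ge0}u_je_j,\qquad \cA_\theta u=[g_u](\theta'z^A,\theta'z^B).$$
Lemma A1 gives the $e_j$ in closed form and shows that they decay geometrically. It also shows that
\begin{equation}\label{rep}
\bP=(0,0,q_F,1-q_F)+\rho\,\cA_{\theta_0}u(F),\qquad u_j(F)=\frac1{(j+1)\rho}\int H_j\phi\,dF .
\end{equation}

Fix a degree $J\in\{0,1,\dots,\infty\}$ and let $\cU_J=\{u\in\ell^2:u_j=0\text{ for }j>J\}$. Split the sample into halves, with averages $\bE_1$ and $\bE_2$. Put $\tilde\rho=\bE_1(Y_{10}+Y_{01})$, $\tilde N=n\tilde\rho$, and
$$\pen(u)=\|u\|^2\quad(J=\infty),\qquad\qquad \pen(u)=u_0^2+\tilde\rho^{-1}\sum_{j=1}^Ju_j^2\quad(J<\infty).$$

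\head{Step 1.} Let $(\tilde\theta,\tilde u)$ minimize over $\Theta\times\cU_J$ the criterion
$$\bE_1\sum_{y=10,01}\{Y_y/\tilde\rho-(\cA_\theta u)_y\}^2+\tilde N^{-1}e^{\sqrt{\log\tilde N}}\pen(u).$$
Put $\tilde q=\bE_1\{Y_{11}-\tilde\rho(\cA_{\tilde\theta}\tilde u)_{11}\}$ and $\tilde\bP=(0,0,\tilde q,1-\tilde q)+\tilde\rho\cA_{\tilde\theta}\tilde u$.

\head{Step 2.} Put $\tilde w_y=\tilde\rho/\tilde P_y$ and $\langle f,g\rangle_n=\bE_2\sum_y\tilde w_yf_yg_y$. For $l=1,\dots,k+1$, let $\tilde s_l$ be the derivative of $\cA_\theta\tilde u$ in the $l$th coordinate of $\theta$ at $\tilde\theta$. Let $(\hat v_l,\hat q_l)$ minimize
\begin{equation}\label{ridge}
\|\tilde s_l-\cA_{\tilde\theta}v-q\iota\|_n^2+\pen(v)/\tilde N
\end{equation}
over $\cU_J\times\mathbb R$, and put $\hat s_l=\tilde s_l-\cA_{\tilde\theta}\hat v_l-\hat q_l\iota$.

\head{Step 3.} Let $\hat\cI^{(2)}$ be the matrix with entries $\langle\hat s_l,\tilde s_{j}\rangle_n$, and put
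$$\hat\theta^{(2)}=\tilde\theta+(\hat\cI^{(2)})^{-1}\Big(\big\langle\hat s_l,(\bY-\tilde\bP)/\tilde\rho\big\rangle_n\Big)_{l\le k+1}.$$
Exchange the halves to obtain $\hat\theta^{(1)}$ and $\hat\cI^{(1)}$. The proposed estimators are
$$\hat\theta_J=(\hat\theta^{(1)}+\hat\theta^{(2)})/2,\qquad\hat\cI=(\hat\cI^{(1)}+\hat\cI^{(2)})/2 .$$
They are defined arbitrarily if $\tilde N\le1$, some $\tilde P_y$ is not positive, or a matrix is singular. In the theorems below these events have probability tending to zero.

\medskip
Let $\nabla$ denote the gradient in $\theta$, and let $u^\flat=(1,0,0,\dots)$. Two symmetric matrices describe the limit laws:
\begin{align*}
\eta'\cI_J(F)\eta&=\inf_{v\in\cU_J,\ q\in\mathbb R}E\sum_y\frac{\rho}{P_y}\{\eta'\nabla\cA_{\theta_0}u(F)-\cA_{\theta_0}v-q\iota\}_y^2,\\
\eta'\Sigma_J\eta&=\inf_{v\in\cU_J}E\sum_{y=10,01}\frac{\{\eta'\nabla\cA_{\theta_0}u^\flat-\cA_{\theta_0}v\}_y^2}{(\cA_{\theta_0}u^\flat)_y}.
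\end{align*}
The matrices $\Sigma_J$ decrease to $\Sigma_\infty$. Write $U=(x_1^A,x_1^B)$ for the first covariate of the two subjects, and $V$ for the rest of $Z$.

\head{Assumption 1:} The first coordinate $\beta_{01}$ of $\theta_0$ is nonzero. There are $r>0$, a measurable set $\cB$, and squares $Q_V$ of side $r$ depending measurably on $V$, such that for $V\in\cB$ the law of $U$ given $V$ dominates $r$ times Lebesgue measure on $Q_V$. No $\eta\ne0$ satisfies $\eta'\Delta=0$ almost surely on $\{V\in\cB\}$.

\medskip
This holds, for example, if $\beta_{01}\ne0$, $U$ has a continuous density given $V$, and $E\Delta\Delta'$ is nonsingular. The squares need not be known, and the other covariates may be discrete. For the effects we use the classes
$$\cF(M)=\Big\{F:\int e^{-t^2/4}dF(t)\le M\,F([-M,M])\Big\}.$$

\head{Theorem 1.} (Identification) {\it Under Assumption 1, $\theta_0$ is identified whatever the distribution $F$. For each $M$, the eigenvalues of $\cI_\infty(F)$ are bounded away from $0$ and $\infty$ over $F\in\cF(M)$. Every $\Sigma_J$, $0\le J\le\infty$, is positive definite.}

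\head{Assumption 2:} All $F_n$ belong to one class $\cF(M)$, and $N\to\infty$.

\medskip
Every fixed distribution satisfies Assumption 2, whether or not it has a density or moments. By Lemma A2, so does (\ref{scale}) for any $1\le\sigma_\tau=o(n)$, provided that $h$ lies between two positive constants near $0$.

The condition $N\to\infty$ is necessary. By (\ref{rep}) and Lemma A2, samples drawn under two values of $\theta$ can be coupled to agree with probability at least $(1-C\rho)^n$. So no estimator is consistent if $N$ stays bounded.

\head{Theorem 2.} (Asymptotic normality, arbitrary effects) {\it Under Assumptions 1 and 2, with $J=\infty$,
$$k_n\,\cI_\infty(F_n)^{1/2}(\hat\theta_\infty-\theta_0)\xrightarrow{\ d\ }N(0,I_{k+1}),\qquad\hat\cI-\cI_\infty(F_n)\xrightarrow{\ p\ }0 .$$
In particular, for every fixed $F$, $\sqrt n(\hat\theta_\infty-\theta_0)$ tends to $N(0,\{\rho\,\cI_\infty(F)\}^{-1})$. Under (\ref{scale}), if $h$ is continuous and positive at $0$ and $\sigma_\tau\to\infty$, then $\cI_\infty(F_n)\to\Sigma_\infty/c$.}

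\medskip
Since the sequence $F_n$ is arbitrary, Wald intervals based on $k_n^2\hat\cI$ are asymptotically valid uniformly over $\{F\in\cF(M):n\rho\ge N_n\}$, for any $N_n\to\infty$. When the effects are large and $h$ is smooth at the origin, a finite degree suffices and Assumption 1 is not needed.

\head{Assumption 3:} $F_n$ has density (\ref{scale}) with $\sigma_\tau\asymp n^\alpha$, $0<\alpha<1$. With
$$\gamma=\frac{1-\alpha}{2\alpha},\qquad J=\lfloor\gamma\rfloor,$$
there is a polynomial $h_J$ of degree at most $J$ such that $h_J(0)=h(0)>0$ and $h(x)=h_J(x)+o(|x|^\gamma)$ as $x\to0$.

\head{Theorem 3.} (Asymptotic normality, large effects) {\it Under Assumption 3, if $\Sigma_J$ is nonsingular, then
$$k_n(\hat\theta_J-\theta_0)\xrightarrow{\ d\ }N(0,c\Sigma_J^{-1}),\qquad\hat\cI\xrightarrow{\ p\ }\Sigma_J/c .$$}

At $\alpha=1/2$ we have $J=0$, and the smoothness required is only $h(x)=h(0)+o(|x|^{1/2})$.

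\section{Efficiency Comparisons}
Consider local alternatives in which $\theta_0$ is replaced by $\theta_0+\eta/\sqrt N$ and $F_n$ is changed as follows.
\begin{description}
\item (i) Under Assumption 2, $F_n$ becomes $F_n+\rho N^{-1/2}\{\nu-\nu(\mathbb R)F_n\}$, where $\nu$ is any finite nonnegative measure with finite support.
\item (ii) Under Assumption 3, $h$ becomes $h+N^{-1/2}\sum_{j=0}^J\nu_j\sigma_\tau^j\chi_j$, where $\nu$ ranges over a small neighbourhood of $0$. Each $\chi_j$ is a fixed smooth function that equals $x^j$ near $0$, has integral zero on each half-line, and is supported in an interval on which $h$ is bounded away from zero.
\end{description}
In (ii), $\sigma_\tau^jN^{-1/2}=O(1)$. Hence the new function is a density, and every derivative of the perturbation stays bounded. An estimator $T_n$ is called {\it regular} if $\sqrt N(T_n-\theta_0)-\eta$ has the same limit law under all the alternatives of the relevant family.

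\head{Theorem 4.} (Efficiency) {\it In case (i) suppose that $\cI_\infty(F_n)\to\cI$, and in case (ii) put $\cI=\Sigma_J/c$. If $\cI$ is singular, no regular estimator exists. Otherwise, the limit law of every regular estimator is the convolution of $N(0,\cI^{-1})$ with a probability law. The estimators of Theorems 2 and 3 are regular in cases (i) and (ii) respectively, and have limit law $N(0,\cI^{-1})$.}

\medskip
Thus the condition on $\Sigma_J$ in Theorem 3 is necessary. As a function of $\alpha\in(0,1)$, the bound $c\Sigma_J^{-1}$ is a step function which can jump only at $1/3,1/5,1/7,\dots$. The degree can be chosen from the data by
$$\hat J=\sup\big\{j\in\{0,1,\dots\}:\ k_n\,(k_n^2n^{-1}\log n)^j\ge1\big\}.$$

\head{Corollary.} {\it Under Assumption 1, $\hat\theta_{\hat J}$ is asymptotically normal and attains the bound of Theorem 4 for every fixed $F$ (case (i)) and for every sequence satisfying Assumption 3 (case (ii)).}

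\head{Theorem 5.} (Comparison) {\it Let $E\Delta\Delta'$ be nonsingular.
\begin{description}
\item (a) $\Sigma_0\ge\Sigma_1\ge\Sigma>0$. Under Assumption 1, $\Sigma_1-\Sigma$ is positive definite.
\item (b) Under Assumption 3, if $\alpha<1/5$, $\theta_0\ne0$ and the coefficient of $x^2$ in $h_J$ is nonzero, then $k_n|\hat\theta_C-\theta_0|\to\infty$ in probability.
\item (c) If $\theta_0\ne0$ and $(\theta_0'z^A,\theta_0'z^B)$ takes finitely many values, then $\cI_\infty(F)$ is singular for every $F$, and $\Sigma_J$ is singular for all large $J$. If there are no covariates and $\lambda_0\ne0$, then $\Sigma_2=0$.
\end{description}}

Note that $J\le1$ exactly when $\alpha>1/5$. In this range the limit covariance of $\hat\theta_J$ never exceeds $c\Sigma^{-1}$. Under Assumption 1 it is strictly smaller in every direction, including that of $\lambda$. The gain arises because the chance of discordance itself depends on $\theta'\Delta$, and conditioning discards this dependence.

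For $\alpha<1/5$, part (b) shows that the conditional estimator loses the rate $k_n$ in general, whereas $\hat\theta_J$ keeps it under Assumption 1. Part (c) shows that Assumption 1 cannot be reduced to a rank condition. With Theorems 3 and 4, it also shows that without covariates a nonzero $\lambda_0$ has a regular estimator if and only if $\alpha>1/5$.

\head{Unbounded covariates.} Retain only the pairs with $|Z|\le L$. Given their number, they are a sample from (\ref{model}) with bounded covariates. Assumption 1 passes to this sample for large $L$, on restricting $\cB$ to those $V$ whose squares are retained. So Theorems 2 and 3 apply to it with no moment condition.

The strict gain also survives, if Assumption 1 holds, $J\le1$ and $\Sigma$ is finite. Let a superscript $L$ restrict expectations to $\{|Z|\le L\}$. On the scale $\{nh(0)/\sigma_\tau\}^{1/2}$, our limit covariance is $(\Sigma_J^L)^{-1}$ and that of Wang {\it et al.} (2019) is $\Sigma^{-1}$. By (\ref{gain}) below, $\Sigma_J^L-\Sigma^L$ is nondecreasing in $L$, and by Theorem 5(a) it is eventually positive definite. Since $\Sigma^L\to\Sigma$, we have $\Sigma_J^L>\Sigma$ for all large $L$.

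\section{Conclusion}
We have extended the normal limit law for matched pairs probit models from effects of scale $\sqrt n$ to all fixed distributions and to the whole range $1\le\sigma_\tau=o(n)$, given one continuous covariate. We have also found the efficiency bounds and an estimator that attains them. Efficiency is proved for bounded covariates, and the group effects are independent of the covariates throughout. The results are asymptotic, and finite sample performance has not been studied here.

\section*{Appendix. Proofs}
The letter $C$ denotes positive constants that do not depend on $n$. Fix $R\ge1$ such that $|\theta'z^A|,|\theta'z^B|\le R/2$ for $\theta\in\Theta$. For an entire function $g$ on $\mathbb C^2$, let $|g|_R=\sup_{|a|,|b|\le R}|g(a,b)|$. For an $\mathbb R^4$-valued function $f$ of $Z$, let
$$\|f\|_0^2=E(f_{10}^2+f_{01}^2),\qquad\|f\|_l^2=\bE_l(f_{10}^2+f_{01}^2)\quad(l=1,2).$$
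Bounds and limits for functions of $Z$ are uniform on its support unless a norm is shown.

\head{Lemma A1.} {\it (a) Each $e_j$ is entire, and $|e_j|_L\le C_L(3/4)^j$ for every $L$.

(b) $\Psi(a,b,t)=\sum_je_j(a,b)H_j(t)\phi(t)/(j+1)$, and (\ref{rep}) holds.

(c) For every $u\in\ell^2$, $(\partial_a-\partial_b+a-b)\,\partial_a\partial_bg_u=0$.

(d) If $u,v\in\ell^2$ and $g_v(-a,-b)\equiv g_u(a,b)$, then $g_u(a,b)\equiv g_u(b,a)$.}

\head{Proof:} (a) Use $\sum_jH_j(t)\zeta^j/\sqrt{j!}=e^{\zeta t-\zeta^2/2}$ and integrate by parts:
$$\sum_j\frac{e_j(a,b)\zeta^{j+1}}{(j+1)\sqrt{j!}}=\zeta e^{-\zeta^2/2}\int\Psi e^{\zeta t}dt=e^{-b\zeta}\Phi\Big(\frac{\delta+\zeta}{\sqrt2}\Big)-e^{-a\zeta}\Phi\Big(\frac{\delta-\zeta}{\sqrt2}\Big).$$
The right side is entire in $(a,b,\zeta)$. Since $|\Phi(x)|\le1+|x|e^{|x|^2/2}$ on $\mathbb C$, its modulus is at most $C_L\exp(|\zeta|^2/4+C_L|\zeta|)$ for $|a|,|b|\le L$. Cauchy's estimate on $|\zeta|=\sqrt{2j}$ and Stirling's formula give $|e_j|_L\le C_L2^{-j/2}e^{C_L\sqrt j}$ with a larger $C_L$. Finally, $2^{-1/2}<3/4$.

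(b) The function $\Psi(a,b,\cdot)/\phi$ lies in $L^2(\phi)$ and has Hermite coefficients $e_j/(j+1)$. Cram\'er's inequality $|H_j(t)|\le1.09e^{t^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17) gives
\begin{equation}\label{cramer}
|H_j(t)\phi(t)|\le e^{-t^2/4}.
\end{equation}
So the series converges uniformly in $t$ and can be integrated against $F$.

(c) The function $\partial_a\partial_b\Psi=-\phi(a+t)\phi(b+t)$ is annihilated by $\partial_a-\partial_b+a-b$. The equation passes to $e_j$ by integration, and to $g_u$ by (a).

(d) Substituting $-t$ for $t$ gives $g_v(-a,-b)=g_{\check v}(b,a)$, where $\check v_j=(-1)^jv_j$. The generating function of the $H_j$ gives
$$(\partial_a\partial_be_j)(-x,-x)=-(j+1)\int\phi(t-x)^2H_j(t)\,dt=-\frac{(j+1)2^{-j/2}}{2\sqrt\pi}H_j(\sqrt2x).$$
Compare the mixed derivatives of $g_{\check v}(b,a)$ and $g_u(a,b)$ on the diagonal. Orthonormality yields $\check v=u$, which proves the claim. $\square$

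\medskip
By (a) and Cauchy's estimates,
\begin{equation}\label{cauchy}
\sup_{\theta\in\Theta}\big(|\cA_\theta v|+|\nabla\cA_\theta v|+|\nabla^2\cA_\theta v|\big)\le C|g_v|_R,\qquad |g_v|_L\le C_L\|v\| .
\end{equation}

\head{Lemma A2.} {\it (a) Uniformly over $F\in\cF(M)$, we have $|u_j(F)|\le C/(j+1)$, $P_y\ge\rho/C$ for all $y$, and $|\bP-(0,0,q_F,1-q_F)|\le C\rho$. Moreover $u=u(F)$ satisfies
\begin{equation}\label{pos}
-\partial_a\partial_bg_u\ge1/C\ \text{ on }[-R,R]^2,\qquad g_u(1,0)-g_u(0,1)\ge1/C .
\end{equation}

(b) Under (\ref{scale}), let $\sigma_\tau\ge1$ and let $h$ lie between two positive constants near $0$. Then the $F_n$ belong to one class $\cF(M)$, and $\rho\asymp1/\sigma_\tau$. If also $h$ is continuous at $0$ and $\sigma_\tau\to\infty$, then $\sigma_\tau\rho\to ch(0)$, $u(F_n)\to u^\flat/c$ and $q_{F_n}\to\int_0^\infty h\in(0,1)$.

(c) Under Assumption 3, $u_j(F_n)=O(\rho)$ for $1\le j\le J$, and $\sum_{j>J}u_j(F_n)^2=o(1/N)$.}

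\head{Proof:} (a) For bounded $(a,b)$ we have $\Psi\le Ce^{-t^2/4}$. The four cell probabilities given $\tau=t$ are bounded below on $[-M,M]$, and so are $\phi(a+t)\phi(b+t)$ and $\Phi(1+t)-\Phi(t)$. Hence $\rho\asymp F([-M,M])\asymp\int e^{-t^2/4}dF$, and the lower bounds follow. The upper bounds follow from (\ref{rep}), (\ref{cramer}) and (\ref{cauchy}).

(b), (c) For fixed $x_0>0$, the region $|t-\mu_\tau|>x_0\sigma_\tau$ contributes $O(e^{-\sigma_\tau^2/C})$ to the integral of $e^{-t^2/4}$ against $F_n$ or against a fixed polynomial. Hence $\int e^{-t^2/4}dF_n\le C/\sigma_\tau$. Also $F_n([\mu_\tau-1,\mu_\tau+1])\ge1/(C\sigma_\tau)$, which gives the first claim of (b).

The same splitting shows the following. If $h(x)=T(x)+o(|x|^\gamma)$ for a polynomial $T$ and some $\gamma\ge0$, then as $\sigma_\tau\to\infty$,
\begin{equation}\label{taylor}
\int e^{-t^2/4}\Big|(h-T)\Big(\frac{t-\mu_\tau}{\sigma_\tau}\Big)\Big|\,dt=o(\sigma_\tau^{-\gamma}).
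\end{equation}
Now use (\ref{cramer}) and the orthogonality of $H_j$ to polynomials of lower degree. The choice $T=h(0)$, $\gamma=0$ gives the limits of $\sigma_\tau\rho$ and $u(F_n)$. The limit of $q_{F_n}$ follows by dominated convergence. The choice $T=h_J$ gives (c), because $\sigma_\tau^{-\gamma}\asymp N^{-1/2}$ and $\gamma\ge1$ whenever $J\ge1$. $\square$

\head{Lemma A3.} {\it Let Assumption 1 hold and let $u\in\ell^2$ satisfy (\ref{pos}). Then for all $\theta\in\Theta$ and $v\in\ell^2$,
\begin{equation}\label{stab}
|\beta_1\theta-\beta_{01}\theta_0|\le C\|\cA_\theta v-\cA_{\theta_0}u\|_0 ,
\end{equation}
where $C$ depends on $u$ only through the constant in (\ref{pos}). Also, for every $L$,
$$\inf_{\|v\|\le L}\|\cA_{-\theta_0}v-\cA_{\theta_0}u\|_0>0 .$$}

\head{Proof:} For fixed $V$, regard $f_0=(\cA_{\theta_0}u)_{10}$ and $f_1=(\cA_\theta v)_{10}$ as functions of $U$, with partial derivatives $\partial_1,\partial_2$. Put
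$$\mathcal L_\theta=(\partial_1-\partial_2+\beta_1\theta'\Delta)\,\partial_1\partial_2,\qquad\eta=\beta_1\theta-\beta_{01}\theta_0 .$$
Lemma A1(c) gives $\mathcal L_\theta f_1=0=\mathcal L_{\theta_0}f_0$. Therefore
$$\mathcal L_\theta(f_1-f_0)=(\eta'\Delta)(-\partial_1\partial_2f_0).$$
Let $\chi_V$ be a translate of one fixed nonzero smooth function $\chi\ge0$, supported inside $Q_V$. Multiply by $\chi_V\,\eta'\Delta$, integrate in $U$ against Lebesgue measure, and take the expectation over $\{V\in\cB\}$.

By (\ref{pos}), the right side is at least $C^{-1}E\{I(V\in\cB)\int\chi_V(\eta'\Delta)^2dU\}$. This quadratic form in $\eta$ is positive definite by Assumption 1, since an affine function of $U$ that vanishes on an open set vanishes everywhere. On the left side, integrate by parts three times and use the lower bound on the law of $U$. The result is at most $C|\eta|\{E(f_1-f_0)^2\}^{1/2}$. This proves (\ref{stab}).

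By Lemma A1(a), the map $v\mapsto\cA_{-\theta_0}v$ is compact, so the infimum is attained. If it were zero, then $g_v(-a,-b)=g_u(a,b)$ on a square, and hence everywhere. By Lemma A1(d) this contradicts (\ref{pos}). $\square$

\head{Proof of Theorem 1:} Every $F$ belongs to some $\cF(M)$. If $(\theta,F^*)$ gives the same law as $(\theta_0,F)$, then $\|\cA_\theta v-\cA_{\theta_0}u(F)\|_0=0$ for some $v\in\ell^2$. Inequality (\ref{stab}) gives $\theta=\pm\theta_0$, and the last part of Lemma A3 excludes $-\theta_0$.

Next, apply (\ref{stab}) at $(\theta_0+x\eta,\ u-xv)$, divide by $x$, and let $x\downarrow0$:
$$|\eta_1\theta_0+\beta_{01}\eta|\le C\|\eta'\nabla\cA_{\theta_0}u-\cA_{\theta_0}v\|_0 .$$
The linear map $\eta\mapsto\eta_1\theta_0+\beta_{01}\eta$ is invertible because $\beta_{01}\ne0$. On the discordant cells, $\iota$ vanishes and $\rho/P_y\ge1/C$. This gives the lower bound for $\cI_\infty(F)$, and the choice $v=0$, $q=0$ gives the upper bound. The same argument applies to $\Sigma_J$, because $u^\flat$ satisfies (\ref{pos}). $\square$

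\medskip
From now on, either Assumption 2 holds and $J=\infty$, or Assumption 3 holds with its value of $J$. It suffices to prove Theorems 2--4 along a further subsequence of any given subsequence. By Lemma A2 we may therefore assume that $u(F_n)\to u^*$ in $\ell^2$, that $\rho\to\rho^*$ and $q_{F_n}\to q^*$, and that $q_{F_n}/\rho$ and $(1-q_{F_n})/\rho$ converge in $[0,\infty]$. Then $u^*$ satisfies (\ref{pos}), and
$$w_{ny}:=\rho/P_y\longrightarrow w_y .$$
Each $w_y$ either vanishes identically or lies between two positive constants. The latter holds for $y=10,01$. Let $u_n$ be the projection of $u(F_n)$ on $\cU_J$, so that $\|u_n-u(F_n)\|=o(N^{-1/2})$.

Put $\langle f,g\rangle_w=E\sum_yw_yf_yg_y$. Let $\mathcal H$ be the Hilbert space generated under this product by the bounded functions whose four entries sum to zero. Let $\cT\subset\mathcal H$ be the closed span of $\iota$ and $\cA_{\theta_0}\cU_J$. Let $s=\nabla\cA_{\theta_0}u^*$, and let $s_l^*$ be the component of $s_l$ orthogonal to $\cT$. Let $\cI$ be the Gram matrix of the $s_l^*$. Finally, put
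$$W_n(f)=N^{-1/2}\sum_{i=1}^n\sum_y(w_yf_y)(Z_i)\{Y_{iy}-P_y(Z_i)\}.$$

\head{Lemma A4.} {\it (a) $\cI_J(F_n)\to\cI$. Under (\ref{scale}), with $h$ continuous and positive at $0$ and $\sigma_\tau\to\infty$, we have $\cI=\Sigma_J/c$.

(b) $W_n(f)$ tends in law to $N(0,\|f\|_w^2)$ for each $f\in\mathcal H$.

(c) Let $f_n\to f$ uniformly, where these functions are bounded and have entries summing to zero. The log likelihood ratio of the cell probabilities $\bP+\rho N^{-1/2}f_n$ against $\bP$ is $W_n(f)-\|f\|_w^2/2+o_p(1)$.}

\head{Proof:} (a) We have $\nabla\cA_{\theta_0}u(F_n)\to s$. Fixing $(v,q)$ in the infimum bounds the upper limit. The inequality $w_{ny}\ge(1-o(1))w_y$ bounds the lower limit. Under (\ref{scale}), Lemma A2(b) gives $u^*=u^\flat/c$, $w_{11}=w_{00}=0$, and $w_y=c/(\cA_{\theta_0}u^\flat)_y$ on the other two cells.

(b), (c) The log likelihood ratio is $\sum_i\log(1+X_i)$, where $X_i=N^{-1/2}\sum_y(w_{ny}f_{ny})(Z_i)Y_{iy}$. These variables are independent, centred and $O(N^{-1/2})$, with $nEX_1^2\to\|f\|_w^2$. Also
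$$E\Big\{\sum_iX_i-W_n(f)\Big\}^2\le E\sum_y\frac{(w_{ny}f_{ny}-w_yf_y)^2}{w_{ny}}\longrightarrow0 .$$
Lindeberg's theorem and Taylor's formula give (c), and give (b) for such $f$. The bound $EW_n(f)^2\le C\|f\|_w^2$ extends (b) to $\mathcal H$. $\square$

\medskip
In Lemmas A5--A8 we assume the conditions of Theorem 2 or of Theorem 3. Put
$$\xi=(\bY-\bP)/\rho,\qquad\varepsilon^2=N^{-1}e^{\sqrt{\log N}}.$$
Thus $N\varepsilon^2$ grows faster than every power of $\log N$ and more slowly than every positive power of $N$. By Chebyshev's inequality, $\tilde\rho/\rho$ and $k_n^2/N$ are $1+O_p(N^{-1/2})$. We have $\pen(u)\ge\|u\|^2$ on $\cU_J$, and Lemma A2 gives $\pen(u_n)=O_p(1)$.

\head{Lemma A5.} {\it Uniformly over $f=\cA_\theta u-\cA_\vartheta v$ with $\theta,\vartheta\in\Theta$ and $u,v\in\ell^2$, writing $L=\|u\|+\|v\|$, we have for $l=1,2$
$$|\bE_l(\xi_{10}f_{10}+\xi_{01}f_{01})|\le o_p(\varepsilon)(\|f\|_l+\varepsilon L),\qquad\|f\|_0\le2\|f\|_l+o_p(\varepsilon)L .$$}

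\head{Proof:} Let $\mathcal P$ be the space of polynomials in $Z$ of degree at most $\lceil\log_2N\rceil$. Its dimension $d_N$ is bounded by a power of $\log N$. By (\ref{cauchy}), $f_y$ is entire in $Z$ and is bounded by $CL$ on any fixed polydisc. Hence its Taylor polynomial in $\mathcal P$ approximates it to within $CL/N$.

Let $y$ be discordant. Given the covariates, the $\xi_{iy}$ are independent and centred, with variance at most $C/\rho$. Expanding in an $\bE_l$-orthonormal basis of $\mathcal P$ gives
$$E\sup\{(\bE_l\xi_yT)^2:\ T\in\mathcal P,\ \bE_lT^2\le1\}\le Cd_N/N=o(\varepsilon^2).$$
Since $\bE_l|\xi_y|=O_p(1)$, the Taylor remainder contributes $O_p(L/N)$. The first inequality follows.

The set $\{T\in\mathcal P:|T|\le1\}$ has a uniform $N^{-1}$-net with at most $(3N)^{d_N}$ elements. For each of them, Chernoff's bound gives
$$\Pr(\bE_lT^2\le ET^2/2)\le\exp(-\lfloor n/2\rfloor ET^2/8).$$
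As $n\ge N$, with probability tending to one all elements of the net satisfy $ET^2\le2\bE_lT^2+Cd_N\log N/N$. The last term is $o(\varepsilon^2)$. Approximating $f_y/(CL)$ by an element of the net proves the second inequality. $\square$

\head{Lemma A6.} {\it There is $\kappa\in(0,1/5]$ with the following property. If a random $v\in\cU_J$ satisfies $\pen(v)=O_p(1)$ and $\|\cA_{\theta_0}v\|_0=O_p(\varepsilon)$, then $|g_v|_R=O_p(N^{-\kappa})$.}

\head{Proof:} If $J<\infty$, the penalty gives $v_j=O_p(\rho^{1/2})$ for $j\ge1$. Since $e_0>0$, it follows that $v_0=O_p(\varepsilon+\rho^{1/2})$. We may take $\kappa=\min(1/5,\alpha/2)$.

Let $J=\infty$. Averaging over $V\in\cB$ yields a square $S\subset[-R,R]^2$ of side $r|\beta_{01}|$ such that $\|g_v\|_{L^2(S)}\le C\|\cA_{\theta_0}v\|_0$. Expansion in Legendre polynomials on $S$ shows that every polynomial $T$ of degree at most $j$ satisfies $|T|_R\le C_1^{j+1}\|T\|_{L^2(S)}$. Here $C_1\ge2$ depends only on $R$ and the side of $S$.

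By (\ref{cauchy}) with $L=C_1^2R$, the Taylor polynomial $T$ of $g_v$ of degree $j$ satisfies $|g_v-T|_R\le CC_1^{-2j}\|v\|$. Hence
$$|g_v|_R\le C\big(C_1^j\|\cA_{\theta_0}v\|_0+C_1^{-j}\|v\|\big).$$
Choosing $C_1^j\asymp\varepsilon^{-1/2}$ gives $|g_v|_R=O_p(\varepsilon^{1/2})=O_p(N^{-1/5})$. $\square$

\head{Lemma A7.} {\it We have $\pen(\tilde u)=O_p(1)$, $\tilde\theta-\theta_0=O_p(\varepsilon)$ and $|g_{\tilde u-u_n}|_R=O_p(N^{-\kappa})$. Moreover $\tilde s=s+o_p(1)$, and $\tilde w_y/w_{ny}=1+o_p(1)$ for all four cells.}

\head{Proof:} On the discordant cells,
$$Y_y/\tilde\rho=(\cA_{\theta_0}u_n)_y+(\rho/\tilde\rho)\xi_y+O_p(N^{-1/2}).$$
Put $f=\cA_{\tilde\theta}\tilde u-\cA_{\theta_0}u_n$. Compare the criterion of Step 1 at $(\tilde\theta,\tilde u)$ and at $(\theta_0,u_n)$. Lemma A5 gives
$$\|f\|_1^2+(1+o_p(1))\,\varepsilon^2\pen(\tilde u)\le o_p(\varepsilon)(\|f\|_1+\varepsilon\|\tilde u\|)+O_p(\varepsilon^2).$$
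Thus $\pen(\tilde u)=O_p(1)$ and $\|f\|_1=O_p(\varepsilon)$. By Lemma A5 again, $\|f\|_0=O_p(\varepsilon)$.

Let $J=\infty$. By (\ref{stab}), $\tilde\beta_1\tilde\theta-\beta_{01}\theta_0=O_p(\varepsilon)$. The first coordinate of this vector is $\tilde\beta_1^2-\beta_{01}^2$, so $\tilde\theta$ is within $O_p(\varepsilon)$ of $\{\theta_0,-\theta_0\}$. Since $\|\tilde u\|=O_p(1)$, the last part of Lemma A3 with $u=u^*$ excludes $-\theta_0$ with probability tending to one.

Let $J<\infty$. Then $\tilde u=\tilde u_0u^\flat+o_p(1)$ with $\tilde u_0=O_p(1)$. As $e_0$ depends only on $\delta$, nonsingularity of $\Sigma_J$ implies that of $E\Delta\Delta'$. As $p$ is strictly increasing, the continuous function $(\theta,x)\mapsto\|x\cA_\theta u^\flat-\cA_{\theta_0}u^\flat/c\|_0$ vanishes only at $(\theta_0,1/c)$. Hence $(\tilde\theta,\tilde u)\to(\theta_0,u^*)$ in probability, and
$$f=(\tilde\theta-\theta_0)'s+\cA_{\theta_0}(\tilde u-u_n)+o_p(|\tilde\theta-\theta_0|).$$
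Since $\Sigma_J>0$, this gives $\|f\|_0\ge(C^{-1}-o_p(1))|\tilde\theta-\theta_0|$.

In both cases $\tilde\theta-\theta_0=O_p(\varepsilon)$, and so $\|\cA_{\theta_0}(\tilde u-u_n)\|_0=O_p(\varepsilon)$. Lemma A6 and (\ref{cauchy}) give the claims about $g_{\tilde u-u_n}$ and $\tilde s$. They also give
$$\tilde\bP-\bP=\iota\,\bE_1(Y_{11}-P_{11})+o_p(\rho).$$
Let $P_*$ be the infimum of $\min(P_{11},P_{00})$ over the support of $Z$. Lemma A2(a) gives $P_*\ge\rho/C$ and $P_{11}(1-P_{11})\le CP_*$. Since $nP_*\to\infty$, we obtain $\bE_1(Y_{11}-P_{11})=O_p((P_*/n)^{1/2})=o_p(P_*)$. Thus $\tilde P_y/P_y=1+o_p(1)$ for every $y$. $\square$

\medskip
Let $\psi_l$ have entries $w_ys_{ly}^*$, and let $s_l^\circ$ have entries $\psi_{ly}/\tilde w_y$. Then $E|\psi_l|^2<\infty$ and $\langle s_l^\circ,f\rangle_n=\bE_2\psi_l'f$.

\head{Lemma A8.} {\it For each $l$, $\|\hat s_l-s_l^\circ\|_n^2+\pen(\hat v_l)/\tilde N=o_p(1)$.}

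\head{Proof:} We drop the index $l$. Let $\Lambda$ be the minimum of (\ref{ridge}). For a fixed $v\in\cU_J$ we have $\pen(v)/\tilde N=o_p(1)$. When $1\le J<\infty$ this uses $N\rho\to\infty$, which holds because $\alpha\le1/3$. Evaluate (\ref{ridge}) at fixed pairs $(v,q)$, and use Lemma A7 and the law of large numbers. This gives
\begin{equation}\label{upper}
\Lambda\le\|s^*\|_w^2+o_p(1).
\end{equation}

In particular $\pen(\hat v)=O_p(N)$ and $\|\cA_{\tilde\theta}\hat v\|_2=O_p(1)$. So $\bar v=\hat v/\sqrt N$ satisfies $\pen(\bar v)=O_p(1)$ and, by Lemma A7 and (\ref{cauchy}), $\|\cA_{\theta_0}\bar v\|_2=O_p(\varepsilon)$. Lemmas A5 and A6 now yield
\begin{equation}\label{vhat}
|g_{\hat v}|_R=O_p(N^{1/2-\kappa}).
\end{equation}
Write
$$\langle s^\circ,\hat s\rangle_n=\bE_2\psi'\tilde s-\bE_2\psi'(\cA_{\tilde\theta}-\cA_{\theta_0})\hat v-\bE_2\psi'\cA_{\theta_0}\hat v-\hat q\,\bE_2\psi'\iota .$$
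The first term tends to $\langle s^*,s\rangle_w=\|s^*\|_w^2$. The second is $O_p(\varepsilon N^{1/2-\kappa})=o_p(1)$ by (\ref{cauchy}) and (\ref{vhat}).

For the third term, note that $E\psi'\cA_{\theta_0}v=0$ for every $v\in\cU_J$. The coefficient of $a^ib^j$ in the power series of an entry of $[g_{\hat v}]$ is at most $3|g_{\hat v}|_RR^{-i-j}$ in modulus. So the term is bounded by
$$3|g_{\hat v}|_R\sum_y\sum_{i,j\ge0}R^{-i-j}\big|(\bE_2-E)(\psi_ya^ib^j)\big| .$$
Since $|a|,|b|\le R/2$, the sum has expectation $O(n^{-1/2})$. By (\ref{vhat}), the third term is $o_p(1)$.

The fourth term is zero if $w_{11}=w_{00}=0$. Otherwise one concordant weight is bounded below, and (\ref{upper}) and (\ref{vhat}) give $\hat q=O_p(N^{1/2-\kappa})$. Since $E\psi'\iota=0$, we have $\bE_2\psi'\iota=O_p(n^{-1/2})$. So this term is also $o_p(1)$.

Thus $\langle s^\circ,\hat s\rangle_n$ tends in probability to $\|s^*\|_w^2$. By Lemma A7, so does $\|s^\circ\|_n^2$. By (\ref{upper}),
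$$\|\hat s-s^\circ\|_n^2+\pen(\hat v)/\tilde N=\Lambda-2\langle s^\circ,\hat s\rangle_n+\|s^\circ\|_n^2\le o_p(1).\qquad\square$$

\head{Proof of Theorems 2 and 3:} The matrix $\cI$ is nonsingular, by Lemma A4(a) together with Theorem 1 or the assumption on $\Sigma_J$. Lemmas A7 and A8 give $\|\hat s_l\|_n=O_p(1)$ and $\hat\cI^{(2)}=\cI+o_p(1)$.

Put $u^\dagger=(\rho/\tilde\rho)u_n$. By Taylor's formula, (\ref{cauchy}) and Lemma A7,
$$(\cA_{\theta_0}-\cA_{\tilde\theta})u^\dagger=(\theta_0-\tilde\theta)'\tilde s+O_p(\varepsilon N^{-\kappa}+\varepsilon^2).$$
The remainder is $o_p(N^{-1/2})$. Hence (\ref{rep}) gives
\begin{equation}\label{decomp}
\frac{\bY-\tilde\bP}{\tilde\rho}=\frac\rho{\tilde\rho}\,\xi+(\theta_0-\tilde\theta)'\tilde s+\frac{q_{F_n}-\tilde q}{\tilde\rho}\,\iota+\cA_{\tilde\theta}(u^\dagger-\tilde u)+o_p(N^{-1/2}).
\end{equation}
The normal equations of (\ref{ridge}) give $\langle\hat s_l,\iota\rangle_n=0$. With the Cauchy--Schwarz inequality and Lemma A8, they also give
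$$|\langle\hat s_l,\cA_{\tilde\theta}(u^\dagger-\tilde u)\rangle_n|\le\frac{\pen(\hat v_l)^{1/2}\pen(u^\dagger-\tilde u)^{1/2}}{\tilde N}=o_p(N^{-1/2}).$$

Condition on the first half of the sample and on the covariates of the second half. These determine $\hat s_l$, $s_l^\circ$ and $\tilde w$. Therefore $\langle\hat s_l-s_l^\circ,\xi\rangle_n$ has conditional mean zero, and its conditional variance is at most
$$\frac CN\,\bE_2\sum_y\frac{\tilde w_y^2}{w_{ny}}(\hat s_l-s_l^\circ)_y^2=o_p(1/N).$$
Thus $\langle\hat s_l,\xi\rangle_n=\bE_2\psi_l'\xi+o_p(N^{-1/2})$, and the leading term is $O_p(N^{-1/2})$.

Insert (\ref{decomp}) into Step 3. By the definition of $\hat\cI^{(2)}$, the term $(\theta_0-\tilde\theta)'\tilde s$ cancels $\tilde\theta-\theta_0$ exactly. This leaves
$$\hat\theta^{(2)}-\theta_0=\cI^{-1}(\bE_2\psi_l'\xi)_{l\le k+1}+o_p(N^{-1/2}).$$
Averaging over the two halves gives
\begin{equation}\label{linear}
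\sqrt N(\hat\theta_J-\theta_0)=\cI^{-1}W_n(s^*)+o_p(1).
\end{equation}
Both theorems now follow from Lemma A4 and $k_n^2/N=1+o_p(1)$. $\square$

\head{Proof of Theorem 4:} Each alternative has cell probabilities $\bP+\rho N^{-1/2}\{f+o(1)\}$, where $f=\eta's+\sum_j\nu_jf_j$ is a finite sum. We first identify the directions $f_j$ and show that their closed span is $\cT$.

In case (i), an atom at $t$ has direction
$$f_t=\{\Phi(t)-q^*\}\iota+[\Psi(\cdot,\cdot,t)]-\rho^*\cA_{\theta_0}u^*,$$
which lies in $\cT$ by Lemma A1(b). Letting $t\to\pm\infty$ and taking differences shows that the closed span of the $f_t$ contains $\iota$ and each $[\Psi(\cdot,\cdot,t)]$. By integration it contains each $[e_j]$. Rational values of $t$ suffice, by continuity.

In case (ii), $\sigma_\tau^j\chi_j((t-\mu_\tau)/\sigma_\tau)$ tends to $(t-\mu_\tau)^j$ and is bounded by $C|t-\mu_\tau|^j$. In computing the change of $q_F$ we may replace $\Phi(t)$ by $\Phi(t)-I(t>\mu_\tau)$, because $\int_0^\infty\chi_j=0$. By dominated convergence, $f_j$ equals $[\int\Psi\,(t-\mu_\tau)^jdt]/\{ch(0)\}$ plus a multiple of $\iota$. Here $\|\iota\|_w=0$, so $f_0,\dots,f_J$ span $\cT$.

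By Lemma A4 the alternatives are contiguous. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6 and Example 6.7), they shift the limit of (\ref{linear}) by $\cI^{-1}\langle s^*,f\rangle_w=\eta$. So the estimators of Theorems 2 and 3 are regular.

For the lower bound we adapt the characteristic function proof, due to Bickel, of the convolution theorem of H\'ajek (1970). Let $T_n$ be regular. Along a subsequence, $\sqrt N(T_n-\theta_0)$ and the values of $W_n$ on the span of the countably many functions $s_l,s_l^*,f_j$ converge jointly in law to $(X,W)$. Here $W$ is linear and $W(f)\sim N(0,\|f\|_w^2)$. Regularity and the third lemma give, for real $\omega$,
$$Ee^{i\omega'X}=E\exp\{i\omega'(X-\eta)+W(f)-\|f\|_w^2/2\}.$$
For each finite set of directions, this holds on a nonempty open set of $(\eta,\nu)$. The right side extends to an entire function of $(\eta,\nu)$, which is therefore constant. Evaluate it at $(-i\eta,-i\nu)$ with arbitrary real $(\eta,\nu)$, and then choose the directions and $\nu$ so that $f\to\eta's^*$. We obtain
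$$Ee^{i\omega'X}=\exp(-\omega'\eta+\eta'\cI\eta/2)\;E\exp\{i\omega'X-i\eta'W(s^*)\}.$$

If $\cI$ is nonsingular, take $\eta=\cI^{-1}\omega$. The law of $X$ is then the convolution of $N(0,\cI^{-1})$ with the law of $X-\cI^{-1}W(s^*)$. If $\cI\eta=0$ for some $\eta\ne0$, rescaling $\eta$ shows that $Ee^{i\omega'X}=0$ whenever $\omega'\eta\ne0$. This contradicts continuity at $\omega=0$. $\square$

\head{Proof of the Corollary:} For fixed $F$, $k_n^2n^{-1}\log n\to\infty$ in probability, so $\Pr(\hat J=\infty)\to1$. Under Assumption 3 this quantity tends to zero, and the $j$th expression in the definition of $\hat J$ has exact order $n^{\alpha(\gamma-j)}(\log n)^j$. It tends to infinity for $j=\lfloor\gamma\rfloor$ and to zero for $j=\lfloor\gamma\rfloor+1$. Hence $\Pr(\hat J=\lfloor\gamma\rfloor)\to1$. Both statements persist under contiguous alternatives, and Theorems 1--4 apply. $\square$

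\head{Proof of Theorem 5:} For independent standard normal $\epsilon_1,\epsilon_2$, we have $\Psi(a,b,t)=\Pr(\epsilon_1-a<t<\epsilon_2-b)$. This random interval has signed length $X\sim N(\delta,2)$ and an independent $N(-m,1/2)$ midpoint. So $\Psi(a,b,\cdot)/e_0(a,b)$ is a density with mean $-m$ and variance
$$\Omega(\delta)=\frac12+\frac{EX_+^3}{12\,EX_+}.$$
The densities proportional to $x_+e^{-(x-\delta)^2/4}$ have strictly monotone likelihood ratio. Hence $\Omega$ is strictly increasing.

(a) The discordant entries of $\cA_{\theta_0}u^\flat$ are $Kp$ and $K(1-p)$, and $e_1=-2me_0$. Expanding the squares in the definition of $\Sigma_1$ gives
\begin{equation}\label{gain}
\eta'\Sigma_1\eta=\eta'\Sigma\eta+\min_{v_0,v_1}E\Big\{K\Big(\frac{\dot K}K\,\eta'\Delta-v_0-v_1m\Big)^2\Big\}.
\end{equation}
The same formula with $v_1=0$ holds for $\Sigma_0$. Also $\Sigma>0$, because $\dot p>0$.

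Suppose that Assumption 1 holds and the minimum is zero. For almost every $V\in\cB$, the identity $\eta'\Delta\,\dot K/K=v_0+v_1m$ then holds on $Q_V$, and by analyticity for all $U\in\mathbb R^2$. Adding a constant to both coordinates of $U$ changes only $m$, so $v_1=0$. The function $\dot K(\delta)=2\Phi(\delta/\sqrt2)-1$ vanishes exactly at $\delta=0$. This gives first $v_0=0$ and then $\eta'\Delta=0$ for all $U$. Hence $\eta=0$.

(b) Let $S_n$ be the conditional score at $\theta_0$ divided by $N$. Its variance is $O(1/N)$, and
$$\theta_0'ES_n=\rho^{-1}E\Big[K\dot p\,\delta\Big\{\frac{g_{F_n}(a,b)}{e_0(a,b)}-\frac{g_{F_n}(b,a)}{e_0(b,a)}\Big\}\Big].$$
Apply (\ref{taylor}) with exponent $2$ and the quadratic Taylor polynomial of $h$, whose leading coefficient we call $c_2\ne0$. The expression in braces equals
$$c_2\sigma_\tau^{-3}\{\Omega(\delta)-\Omega(-\delta)\}+o(\sigma_\tau^{-3}).$$
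Now $\delta\{\Omega(\delta)-\Omega(-\delta)\}>0$ for $\delta\ne0$, and $\sigma_\tau^{-2}\sqrt N\to\infty$. So $|S_n|\ge\sigma_\tau^{-2}/C$ with probability tending to one. On a fixed neighbourhood of $\theta_0$ the normalized score has Lipschitz constant at most $Ck_n^2/N$, and it vanishes at $\hat\theta_C$ if $\hat\theta_C$ lies there. Thus $|\hat\theta_C-\theta_0|\ge\sigma_\tau^{-2}/C$ with probability tending to one.

(c) We claim that the functions $\Phi(a+t)$ and $\Phi(a+t)\Phi(b+t)$ of $t$, indexed by numbers $a$ and pairs $a\le b$, are linearly independent. In any finite relation, letting $t\to-\infty$ removes the single factors one at a time. A product is the distribution function of $-m+|X|/2$ plus an independent $N(0,1/2)$ variable. Cancelling this common normal factor leaves the density
$$\pi^{-1/2}I(t>-m)\{e^{-(t+a)^2}+e^{-(t+b)^2}\}.$$
Just to the right of the smallest value of $-m$ in the relation, only pairs with that midpoint appear. They involve different normal curves, so their coefficients vanish. Repeating this proves the claim.

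Let $\mathcal S$ be the finite set of points at which $g$ is evaluated in forming $[g](\theta_0'z^A,\theta_0'z^B)$. Take a linear functional on $\mathbb R^{\mathcal S}$ that annihilates every $e_j$. By Lemma A1(b), it annihilates
$$\Psi(a,b,t)=\Phi(a+t)-\Phi(a+t)\Phi(b+t)$$
for all $t$. By the claim, its coefficients sum to zero over the points with a given first coordinate, and over the points forming a given unordered pair. So it also annihilates $\Psi(xa,xb,t)$ for all $x$ and $t$.

Therefore, for $g=g_F$ or $g=e_0$, the restriction of $g(xa,xb)$ to $\mathcal S$ lies in the span of the restrictions of the $e_j$. Finitely many of these generate that span. Differentiating at $x=1$ gives $\theta_0'\cI_\infty(F)\theta_0=0$, and $\theta_0'\Sigma_J\theta_0=0$ for large $J$.

Without covariates, $\Sigma_J$ involves only the two points $(\lambda_0,0)$ and $(0,\lambda_0)$. The functions $e_0$ and $\int\Psi t^2dt=e_0\{m^2+\Omega(\delta)\}$ are linearly independent on these points, because $\Omega(\lambda_0)\ne\Omega(-\lambda_0)$. Both lie in the span of $e_0,e_1,e_2$. Hence $\Sigma_2=0$. $\square$

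\section*{References}
\begin{description}
\item Abramowitz, M., Stegun, I.A., 1964. {\sl Handbook of Mathematical Functions.} National Bureau of Standards, Washington.
\item Bonhomme, S., 2012. Functional differencing. {\sl Econometrica.} {\bf 80}, 1337--1385.
\item Bonhomme, S., Weidner, M., 2022. Minimizing sensitivity to model misspecification. {\sl Quantitative Economics.} {\bf 13}, 907--954.
\item Butler, J.S., Moffitt, R., 1982. A computationally efficient quadrature procedure for the one-factor multinomial probit model. {\sl Econometrica.} {\bf 50}, 761--764.
\item Butler, S.M., Louis, T.A., 1997. Consistency of maximum likelihood estimators in general random effects models for binary data. {\sl Annals of Statistics.} {\bf 25}, 351--377.
\item Chamberlain, G., 1980. Analysis of covariance with qualitative data. {\sl Review of Economic Studies.} {\bf 47}, 225--238.
\item Chamberlain, G., 2010. Binary response models for panel data: identification and information. {\sl Econometrica.} {\bf 78}, 159--168.
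\item Dhaene, G., Weidner, M., 2023. Approximate functional differencing. arXiv:2301.13736.
\item Gao, W., Bergsma, W., Yao, Q., 2017. Estimation for dynamic and static panel probit models with large individual effects. {\sl Journal of Time Series Analysis.} {\bf 38}, 266--284.
\item H\'ajek, J., 1970. A characterization of limiting distributions of regular estimates. {\sl Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete.} {\bf 14}, 323--330.
\item Heckman, J., 1978. Dummy endogenous variables in a simultaneous equation system. {\sl Econometrica.} {\bf 46}, 931--959.
\item Hirshberg, D.A., Wager, S., 2021. Augmented minimax linear estimation. {\sl Annals of Statistics.} {\bf 49}, 3206--3227.
\item Klein, R.W., Spady, R.H., 1993. An efficient semiparametric estimator for binary response models. {\sl Econometrica.} {\bf 61}, 387--421.
\item Schick, A., 1986. On asymptotically efficient estimation in semiparametric models. {\sl Annals of Statistics.} {\bf 14}, 1139--1151.
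\item Tennenbaum, J., Kapelner, A., 2026. Improved conditional logistic regression using information in concordant pairs with software. arXiv:2602.08212.
\item van der Vaart, A.W., 1998. {\sl Asymptotic Statistics.} Cambridge University Press.
\item Wang, J., Gao, W., Tang, M.-L., 2019. Estimation of treatment effects for heterogeneous matched pairs data with probit models. {\sl Scandinavian Journal of Statistics.} {\bf 46}, 575--594. arXiv:1711.02288.
\end{description}
\end{document}
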